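\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\rms}[1]{\left\|#1\right\|_{L_2}}
\newcommand{\sub}[1]{\left\|#1\right\|_{\mathrm{sub}}}

\begin{document}
\title{Distributed Mean Estimation with Communication\\ Nearly Linear in the Metric Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the number of bits needed to average vectors held by $n$ clients. The vectors lie in an arbitrary convex subset $K$ of the unit ball of an arbitrary norm on $\RR^d$, the error is measured in that norm, and the data are worst-case. Even describing the mean to accuracy $\epsilon$ takes $H$ bits, where $H$ is the metric entropy of $K$. We first observe that quantization and client sampling use $\cO(H^2/\epsilon^2)$ bits. We then show that quantizers learned from earlier samples bring the cost down to $H/\epsilon^2$ for every set, every norm and every $n$. The bound holds up to factors polylogarithmic in $d/\epsilon$, both in the cost and in the scale at which $H$ is measured. Up to these factors, computing a mean at fixed accuracy is therefore no more expensive than describing it. With $r$ rounds the protocol uses $(H/\epsilon^2)^{1+1/r}$ bits. We finally show that neither the factor $1/\epsilon^2$ nor the exponent $1+1/r$ of $H$ can be improved in general.
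\end{abstract}

\section{Introduction}
\subsection{Background}
Each of $n$ clients holds a vector $X_i\in\RR^d$, and a server wants to approximate
\[
\bar X=\frac1n\sum_{i=1}^n X_i .
\]
Gradient aggregation, clustering and the collection of statistics all rest on this step, and bandwidth is often what limits them. Suresh, Yu, Kumar and McMahan~\cite{SYKM} studied it for worst-case vectors in the Euclidean ball. They showed that $c$ bits give a minimax mean squared error (MSE) of $\Theta(\min(1,d/c))$, for $c$ up to a constant multiple of $nd$. So with enough clients, accuracy $\epsilon$ costs $\Theta(d/\epsilon^2)$ bits in total.

Many tasks have a different geometry. The inputs may be histograms, graphs or feature maps, which occupy a tiny part of $\RR^d$. The error may be measured in total variation, in a matrix norm, or as the worst error over a family of queries. We ask which quantity takes the place of $d$ for a general task.

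The natural candidate is the number of bits $H$ needed to write down the answer, which is the metric entropy of the set of possible means. It is a lower bound even when one client holds all the data. However, no client knows the answer, and the obvious protocols are far more expensive. Hearing from every client costs $nH$ bits. Sampling requires up to $H/\epsilon^2$ clients, who send $H$ bits each.

Earlier results treat particular geometries. They cover sparse vectors with Euclidean error~\cite{HHWY}, the $\ell_p$ norms~\cite{MT,DGMAA}, and $\epsilon$-approximations of range spaces~\cite{HY}. Another line of work assumes a statistical model for the data~\cite{ZDJW,BGMNW}. General geometries have been studied under other constraints. Feldman, Guzm\'an and Vempala~\cite{FGV} and Li, Nikolov, Razenshteyn and Waingarten~\cite{LNRW} consider mean estimation in general norms with statistical queries. Closest in spirit is the work of B{\l}asiok, Bun, Nikolov and Steinke~\cite{BBNS}, who show that packing numbers govern the sample complexity of private mean estimation at fixed accuracy. For communication, we know of no earlier bound that applies to all sets and norms and is subquadratic in $H$ when $n$ is large.

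\subsection{Model}
Fix a norm $\norm{\cdot}$ on $\RR^d$ and a nonempty compact convex subset $K$ of its unit ball. The inputs $X_1,\dots,X_n$ are arbitrary points of $K$. A \emph{$\delta$-net} of a set is a subset that comes within distance $\delta$ of all its points. The metric entropy of $K$ is
\[
H(\delta)=\log(\text{size of the smallest $\delta$-net of }K).
\]
Logarithms are to base $2$. Comparing volumes gives $H(\delta)\le d\log(3/\delta)$ for $\delta\le1$.

A protocol runs in rounds and may use public and private randomness. Within a round the clients speak simultaneously, and after the round the server broadcasts what it received. Given the public randomness and the earlier rounds, the possible messages of each client form a prefix-free set. This set may consist of the empty message alone. After the last round the server outputs an estimate $\hat X$. With one round this is the simultaneous model of~\cite{SYKM}.

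The cost of a protocol is the expected total number of bits sent by the clients, maximized over the inputs. Charging for the broadcasts would at most double it. Write $\rms{V}=(\EE\norm{V}^2)^{1/2}$ for a random vector $V$. Let $\cC_r(n,\epsilon)$ be the infimum of the cost over $r$-round protocols such that
\[
\|\hat X-\bar X\|_{L_2}\le\epsilon\qquad\text{for all inputs in }K^n,
\]
and let $\cC(n,\epsilon)=\inf_r\cC_r(n,\epsilon)$. We assume $0<\epsilon\le1$ and put $\lambda=\log(4d/\epsilon)$. The mean of a distribution $P$ is $\mu(P)$. The letter $C$ denotes absolute constants, whose values may change from line to line.

\subsection{Results and discussion}
\subsubsection{Algorithms}
In this overview we omit powers of $\lambda$.

\textbf{Quantization and sampling.} Section~\ref{sec:warm} analyzes the baseline protocol $\pi_s$, in which randomly chosen clients send their nearest net points. It uses one round and $H^2/\epsilon^2$ bits.

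\textbf{Sketching subset sums.} Suppose that a single party holds $t$ vectors from $K$. Theorem~\ref{thm:sketch} shows that it can write down $H/\epsilon^2$ bits from which the sum over a random subset, chosen afterwards, can be recovered to within $\epsilon t$.

\textbf{Learned quantization.} Theorem~\ref{thm:learn} converts this centralized sketch into a quantizer that a client can apply on its own. The quantizer is built from $2t$ samples of the data. It nearly preserves the mean, and it reduces the price of each later sample to about $H/(\epsilon^2t)$ bits. The protocol $\pi_{lq}$ uses the cheaper samples to learn a still cheaper quantizer, and repeats until it can afford enough samples to average.

\subsubsection{Minimax communication}
The analysis of $\pi_{lq}$ and a packing argument give our main result.
\begin{Theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds for every norm, every $K$, and all $n$, $r$ and $\epsilon$. Let
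\[
J=\lambda^C\cdot\frac{1+H(\epsilon/\lambda^C)}{\epsilon^2}.
\]
Then $\cC_r(n,\epsilon)\le J^{1+1/r}$, and
\[
\tfrac34H(4\epsilon)-1\;\le\;\cC(n,\epsilon)\;\le\;J .
\]
The last bound is attained with $\cO(\lambda)$ rounds.
\end{Theorem}
The dimension enters only through logarithms, and $n$ does not enter at all. The factor $1/\epsilon^2$ is needed for the Euclidean ball (Lemma~\ref{lem:ball}). The dependence on the number of rounds is also sharp.
\begin{Theorem}\label{thm:rounds}
For every $r\ge1$ there is a constant $C_r$ with the following property. For infinitely many $h$, there are a norm and a set $K$ in dimension $d\le h^{C_r}$ such that $H(\delta)\le(2/\delta)^{C_r}h$ for all $\delta\le1$, and
\[
\cC_r(h,1/4)\ge h^{1+1/r}/C_r .
\]
\end{Theorem}
On these instances Theorem~\ref{thm:main} gives $h^{1+1/r}$ bits in $r$ rounds and $h$ bits in $\cO(\log h)$ rounds, up to powers of $\log h$. In particular, simultaneous protocols are optimal for the Euclidean ball but can be quadratically suboptimal in general.

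Sections~\ref{sec:warm}--\ref{sec:learn} develop the three techniques above, and Section~\ref{sec:protocol} assembles them into $\pi_{lq}$. Section~\ref{sec:lower} contains the lower bounds. Section~\ref{sec:apps} gives applications and states what remains open.

\section{Warm-up: Quantization and sampling}\label{sec:warm}
Let $\cX$ be a smallest $(\epsilon/10)$-net of $K$. In all our protocols each client first rounds its vector to $\cX$, which moves the mean by at most $\epsilon/10$. Let $P_1$ be the empirical distribution of the rounded vectors. Choosing a client uniformly at random yields a sample from $P_1$.

\begin{Lemma}\label{lem:sample}
There is an integer $t_*$ with $2\le t_*\le C(1+H(\epsilon/10))/\epsilon^2$ such that the following holds for every distribution $P$ on $\cX$. The average $\bar Y$ of $t\ge t_*$ independent samples from $P$ satisfies $\rms{\bar Y-\mu(P)}\le0.7\epsilon$.
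\end{Lemma}
\begin{proof}
For $u,v\in\cX$, choose a functional $\phi_{uv}$ of norm one with $\phi_{uv}(u-v)=\norm{u-v}$. Both $\bar Y$ and $\mu(P)$ lie in $K$. Approximating them by points of $\cX$ gives
\[
\norm{\bar Y-\mu(P)}\le0.4\epsilon+\max_{u,v}|\phi_{uv}(\bar Y-\mu(P))| .
\]
By Hoeffding's inequality and a union bound, the maximum has second moment at most $C(1+\log|\cX|)/t$.
\end{proof}
The protocol $\pi_s$ picks $t_*$ clients with replacement and averages their net points. Its error is at most $0.8\epsilon$ and its cost is $t_*\lceil H(\epsilon/10)\rceil$. We will keep the number of samples and make each sample cheaper.

\section{Sketching subset sums}\label{sec:sketch}
For $x=(x_1,\dots,x_t)\in(\RR^d)^t$ and a uniformly random subset $A$ of $[t]$, define the norm
\[
\sub{x}=\Big\|\frac1t\sum_{i\in A}x_i\Big\|_{L_2}.
\]
We bound the entropy of $K^t$ in this norm, using two results from convex geometry. Write $N(U,V)$ for the number of translates of $V$ needed to cover $U$, and $U^\circ$ for the polar of $U$.

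\begin{Lemma}[E.~Milman~\cite{Milman}, Corollary 1.2]\label{lem:dual}
For origin-symmetric convex bodies $U,V\subset\RR^m$,
\[
\log N(U,V)\le C\log^2(1+m)\cdot\log N\Big(V^\circ,\frac{U^\circ}{C\log(1+m)}\Big).
\]
\end{Lemma}
\begin{Lemma}[Pisier~\cite{Pisier}]\label{lem:pisier}
Let $\sigma$ be uniform on $\{\pm1\}^t$, let $\phi(\sigma)$ take values in a normed space of dimension at most $d$, and let $a_i=\EE[\sigma_i\phi(\sigma)]$. Then $\|\sum_i\sigma_ia_i\|_{L_2}\le\kappa\rms{\phi}$, where $\kappa=C\log(1+d)$.
\end{Lemma}

\begin{Theorem}\label{thm:sketch}
Let $t\ge1$, $0<\delta\le1$ and $\Lambda=\log(4dt/\delta)$. Every subset of $K^t$ has a $\delta$-net for $\sub{\cdot}$ of size at most $2^S$, where
\[
S=\Lambda^C\cdot\frac{1+H(\delta/\Lambda^C)}{\delta^2}.
\]
\end{Theorem}
\begin{proof}
We pass to the dual covering problem and solve it with a CountSketch~\cite{CCF}.

\emph{The dual problem.} Let $L=(K-K)/2$. We may assume $L\neq\{0\}$ and work in the span of $L$. Let $\norm{\cdot}_*$ be the dual norm, and let $|\phi|_L=\max_{x\in L}\phi(x)\le\norm{\phi}_*$. The set $L$ is covered by $2^{2H(\eta)}$ balls of radius $\eta$. By Lemma~\ref{lem:dual}, the unit ball of $\norm{\cdot}_*$ is therefore covered by $2^{H_*(\eta)}$ balls of $|\cdot|_L$-radius $\eta$, where
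\begin{equation}\label{eq:hstar}
H_*(\eta)\le C\Lambda^2H(\eta/(C\Lambda)).
\end{equation}

Pair $t$-tuples of functionals and vectors by $\frac1t\sum_i\psi_i(x_i)$. The polar of $L^t$ is the unit ball of $|\psi|=\frac1t\sum_i|\psi_i|_L$. Let $\Psi$ be the polar of the unit ball of $\sub{\cdot}$. By the Hahn--Banach theorem, every $\psi\in\Psi$ has the form $\psi_i=\EE[\mathbf 1_{i\in A}\,\phi(A)]$ with $\EE\norm{\phi(A)}_*^2\le1$. Writing $\mathbf 1_{i\in A}=(1+\sigma_i)/2$ and using Lemma~\ref{lem:pisier}, we get
\begin{equation}\label{eq:ai}
\psi_i=\frac{a_0+a_i}2,\qquad\max_{0\le i\le t}\norm{a_i}_*\le1,\qquad\EE\Big\|\sum_{i=1}^t\sigma_ia_i\Big\|_*\le\kappa .
\end{equation}
We now cover $\Psi$ in the norm $|\cdot|$.

\emph{The sketch.} Fix an integer $k$. For $l\in[k]$ and $i\in[t]$, draw independent uniform buckets $b_l(i)\in[k]$ and signs $\sigma_{l,i}$. Put
\[
Z_{l,b}=\sum_{i:\,b_l(i)=b}\sigma_{l,i}\,a_i,\qquad
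\hat a_i=\frac1k\sum_{l=1}^k\sigma_{l,i}Z_{l,b_l(i)}=a_i+\frac1k\sum_{j\ne i}w_{ij}a_j,
\]
where $w_{ij}=\sum_l\sigma_{l,i}\sigma_{l,j}\mathbf 1_{b_l(i)=b_l(j)}$. For fixed $i$, the $w_{ij}$ are independent and symmetric. Also $\EE2^{|w_{ij}|}\le(1+1/k)^k\le e$, so $\EE\max_j|w_{ij}|\le\log(et)$. The contraction principle states that $\EE\|\sum_j\sigma_jw_ja_j\|_*\le\max_j|w_j|\cdot\EE\|\sum_j\sigma_ja_j\|_*$ for real numbers $w_j$. With~\eqref{eq:ai} it gives
\[
\EE\norm{\hat a_i-a_i}_*\le\frac{\kappa\log(et)}k,\qquad\EE\norm{Z_{l,b_l(i)}}_*\le\kappa .
\]

Describe each $Z=Z_{l,b}$ by the integer $z=\lceil\norm{Z}_*\rceil\le t$ and, if $z>0$, by a ball from~\eqref{eq:hstar} that contains $Z/z$. This determines $Z$ to within $\eta(1+\norm{Z}_*)$ in $|\cdot|_L$. Describe $a_0$ by such a ball too. The number of possible descriptions is at most $2^{S_0}$, where
\[
S_0=(k^2+1)\big(H_*(\eta)+\log(t+1)\big).
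\]
Substituting the described values into $(a_0+\hat a_i)/2$ produces a tuple $\tilde\psi$ with
\[
\EE|\tilde\psi-\psi|\le\gamma:=\frac{\kappa\log(et)}k+\eta(1+\kappa).
\]

\emph{From the sketch to a net.} Take any finite subset of $\Psi$ whose points are more than $4\gamma$ apart. Each of them is recovered to within $2\gamma$ with probability at least $1/2$. So some choice of buckets and signs recovers half of them, and these must have distinct descriptions. Hence $\Psi$ has a $4\gamma$-net of size at most $2^{S_0+1}$.

Apply Lemma~\ref{lem:dual} again, now in dimension at most $dt$. It covers $L^t$ by $2^{C\Lambda^2(S_0+1)}$ balls of $\sub{\cdot}$-radius $C\Lambda\gamma$. The set $K^t$ lies in a translate of $2L^t$, and moving the centers into a given subset at most doubles the radius. It remains to take $k=\lceil C'\Lambda^3/\delta\rceil$ and $\eta=\delta/(C'\Lambda^2)$ for a large enough constant $C'$.
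\end{proof}

\section{Learned quantization}\label{sec:learn}
Finding the net point in Theorem~\ref{thm:sketch} requires all $t$ vectors. We now derive from it a quantizer that needs only one vector, together with samples that are already public.

A \emph{quantizer} is a Markov kernel $Q(\cdot|x)$ from $\cX$ to $\cX$. It maps a distribution $P$ to a distribution $PQ$. We measure its cost by the divergence, in bits, from a reference distribution $q$ known to the server. The following result justifies this.

\begin{Lemma}[Harsha, Jain, McAllester and Radhakrishnan~\cite{HJMR}]\label{lem:sim}
Suppose that a sender and a receiver share a sequence of independent samples from a distribution $q$ on a finite set, and that the sender knows a distribution $p$. The sender can select an index whose sample has law exactly $p$. In a fixed prefix-free code for the integers, the index has expected length at most $C(1+\KL(p\|q))$.
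\end{Lemma}

Throughout this section $t$ is even, $0<\delta\le1$, and $\cX^t$ has a $\delta$-net for $\sub{\cdot}$ of size at most $2^S$. Let $k=\lceil\log(4d/\delta^2)\rceil$.

\begin{Theorem}\label{thm:learn}
There are quantizers $Q_D$ and distributions $q_D$, indexed by $D\in\cX^{2t}$, with the following property. For every distribution $P$ on $\cX$, if $D\sim P^{2t}$ and $Z\sim P$ are independent, then
\[
\EE\,\KL\big(Q_D(\cdot|Z)\,\|\,q_D\big)\le\frac{4S}t+2,\qquad\rms{\mu(PQ_D)-\mu(P)}\le50(k+1)^2\delta .
\]
\end{Theorem}

We first let $P$ be random, with a finitely supported prior, and remove the prior at the end. Until then, expectations and $L_2$ norms include the randomness of $P$.

\subsection{A quantizer for a known prior}
Given $P$, let $Z^t=(Z_1,\dots,Z_t)$ be independent samples from it. Permute them by an independent uniform permutation $\tau$, map the result to a nearest point of the net, and undo the permutation. Call the outcome $Y^t\in\cX^t$. The pairs $(Z_j,Y_j)$ are exchangeable, and
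\[
\sub{Z^t-Y^t}\le\delta,\qquad I(Z^t;Y^t)\le I(Z^t;Y^t\mid\tau)\le S .
\]

\begin{Lemma}\label{lem:partial}
For every fixed $A\subseteq[t]$, we have $\|\sum_{j\in A}(Z_j-Y_j)\|_{L_2}\le8\delta t$.
\end{Lemma}
\begin{proof}
By exchangeability the left side depends only on $|A|$. Denote it by $e_{|A|}$. An average over $l$ indices is an average of averages over $a\le l$ indices, so $e_a\ge(a/l)e_l$. Now let $A$ be uniformly random and let $l\ge t/2$. Then
\[
\delta t\ge\EE\,e_{|A|}\ge\frac{e_l}l\,\EE\big[|A|\,\mathbf 1_{|A|\le t/2}\big]=\frac{e_l}l\cdot\frac t4,
\]
where the equality uses that $t$ is even. Thus $e_l\le4\delta t$. For $l<t/2$, use $e_l\le e_t+e_{t-l}$.
\end{proof}

By the chain rule, $\sum_iI(Z_i;Y_i\mid Z^{i-1})\le I(Z^t;Y^t)\le S$. So there is an index $i>t/2$ with
\begin{equation}\label{eq:info}
I(Z_i;Y_i\mid Z^{i-1})\le2S/t .
\end{equation}
Fix it and put $m=i-1$. For $E\in\cX^m$ define
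\[
Q^0_E(y|x)=\Pr(Y_i=y\mid Z^m=E,\ Z_i=x),\qquad q^0_E(y)=\Pr(Y_i=y\mid Z^m=E),
\]
using the uniform distribution when the condition has probability zero. These objects depend on the prior but not on $P$, and they are symmetric in the entries of $E$. The expected divergence of $Q^0_{Z^m}(\cdot|Z_i)$ from $q^0_{Z^m}$ is the left side of~\eqref{eq:info}.

The bias of this quantizer is $\beta(E)=\mu(P)-\mu(PQ^0_E)$, where we suppress the dependence on $P$. We show that the bias becomes small once part of $E$ is averaged out. For $0\le u\le m$, let $\beta_u(Z^u)=\EE[\beta(Z^m)\mid P,Z^u]$.

\begin{Lemma}\label{lem:bias}
For $0\le u\le m$, we have $\displaystyle\rms{\beta_u(Z^u)}\le16\delta\,\frac{m+1}{m+1-u}$.
\end{Lemma}
\begin{proof}
For $j\le i$ let $V_j=\EE[Z_j-Y_j\mid Z^i]$. By definition $\beta(Z^m)=\EE[V_i\mid P,Z^m]$, and so $\beta_u(Z^u)=\EE[V_i\mid P,Z^u]$. By exchangeability, $V_j$ is obtained from $V_i$ by swapping the arguments $Z_j$ and $Z_i$. Given $P$ the arguments are i.i.d., so $\EE[V_j\mid P,Z^u]$ is the same for all $u<j\le i$. Therefore
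\[
\beta_u(Z^u)=\EE\bigg[\EE\Big[\frac1{i-u}\sum_{j=u+1}^i(Z_j-Y_j)\Bigm|Z^i\Big]\biggm|P,Z^u\bigg].
\]
Conditional expectations do not increase the $L_2$ norm. Lemma~\ref{lem:partial} bounds the norm by $8\delta t/(i-u)$, and $t<2i$.
\end{proof}

\subsection{Removing the bias by subsampling}
The server has only one sample, so it needs the case $u=m$, where Lemma~\ref{lem:bias} is too weak. We therefore average the quantizer over subsamples, as in bagging~\cite{Breiman}. For $D\in\cX^{2t}$, let $Q_D$ and $q_D$ be the averages of $Q^0_E$ and $q^0_E$ over all $\binom{2t}m$ subtuples $E$ of $D$ of length $m$. Given $P$, let $D\sim P^{2t}$ and $Z\sim P$ be independent. Divergence is jointly convex, so
\begin{equation}\label{eq:cost}
\EE\,\KL\big(Q_D(\cdot|Z)\,\|\,q_D\big)\le2S/t .
\end{equation}
Subsampling damps the terms of high degree in the bias, which lets us extrapolate to $u=m$. The idea of discarding degrees above $\log d$ by comparison with a Euclidean norm comes from Pisier's proof of Lemma~\ref{lem:pisier}.

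\begin{Lemma}\label{lem:bag}
$\rms{\mu(P)-\mu(PQ_D)}\le35(k+1)^2\delta$.
\end{Lemma}
\begin{proof}
Let $T_u$ be the average of $\beta_u$ over the subtuples of $D$ of length $u$. The quantity to be bounded is $T_m$. By the triangle inequality, $T_u$ satisfies the bound of Lemma~\ref{lem:bias}.

For each $P$, take the Hoeffding decomposition~\cite{Hoeffding48}
\[
\beta(z_1,\dots,z_m)=\sum_{I\subseteq[m]}g_{|I|}(z_I),
\]
where $g_j$ is symmetric and has $P$-mean zero in each argument. Then $\beta_u$ is the same sum restricted to $I\subseteq[u]$. If $G_j$ is the average of $g_j$ over the subtuples of $D$ of length $j$, it follows that $T_u=\sum_j\binom ujG_j$. For $0\le\rho\le1$, define
\[
F(\rho)=\sum_{u=0}^m\binom mu\rho^u(1-\rho)^{m-u}\,T_u=\sum_{j=0}^m\rho^j\binom mjG_j .
\]
Thus $F(1)=T_m$. A binomial variable $W$ with parameters $m$ and $1-\rho$ satisfies $\EE\frac{m+1}{W+1}\le\frac1{1-\rho}$. Hence
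\begin{equation}\label{eq:F}
(1-\rho)\rms{F(\rho)}\le16\delta .
\end{equation}

By John's theorem there is a Euclidean norm with $\norm{x}\le\norm{x}_2\le\sqrt d\norm{x}$. Given $P$, terms indexed by different sets $I$ are orthogonal. Since $\norm{\beta}\le2$, this gives
\[
\sum_j\binom mj\EE\norm{g_j}_2^2\le4d,\qquad
\EE\Big\|\binom mjG_j\Big\|_2^2=\frac{\binom mj^2}{\binom{2t}j}\,\EE\norm{g_j}_2^2\le2^{-j}\binom mj\EE\norm{g_j}_2^2 .
\]
Let $F_k$ be the part of $F$ of degree at most $k$. The $G_j$ are orthogonal, so on $[0,1]$ we have $\rms{F(\rho)-F_k(\rho)}^2\le4d\,2^{-k}\le\delta^2$.

By~\eqref{eq:F}, the polynomial $p(\rho)=(1-\rho)F_k(\rho)$ has norm at most $17\delta$ on $[0,1]$. Markov's polynomial inequality states that $\max|p'|\le2(k+1)^2\max|p|$ on $[0,1]$ for real polynomials of degree at most $k+1$. It extends to coefficients in any normed space by applying a norming functional. Since $p'(1)=-F_k(1)$, we conclude that $\rms{T_m}\le34(k+1)^2\delta+\delta$.
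\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
The families $(Q_D,q_D)_{D\in\cX^{2t}}$ form a compact convex set. Let $\bar q_D$ be the average of $q_D$ and the uniform distribution on $\cX$. Replacing $q_D$ by $\bar q_D$ adds at most one bit to any divergence. For each $P$, the function
\[
\frac{\EE\,\KL(Q_D(\cdot|Z)\,\|\,\bar q_D)}{2S/t+1}+\frac{\EE\norm{\mu(PQ_D)-\mu(P)}^2}{(35(k+1)^2\delta)^2}
\]
is finite, continuous and convex in the family. By~\eqref{eq:cost} and Lemma~\ref{lem:bag}, every finite convex combination of these functions has minimum at most $2$. By the minimax theorem, for every finite set of distributions $P$ some family makes all the corresponding functions at most $2$. By compactness, one family does so for all $P$. We use this family, with reference distributions $\bar q_D$.
\end{proof}

\section{Communication--rounds trade-off}\label{sec:protocol}
We now define $\pi_{lq}$. Since $\log t_*=\cO(\lambda)$, we consider $r\le\lceil\log t_*\rceil=\cO(\lambda)$. Let $t_j=2\lceil t_*^{j/r}\rceil$ for $1\le j\le r$. Let $\delta=\epsilon/\lambda^{C}$, with $C$ large enough that $50(k+1)^2\delta\,r\le\epsilon/5$. Theorem~\ref{thm:sketch} supplies a number
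\[
S=\lambda^{C}\big(1+H(\epsilon/\lambda^{C})\big)/\epsilon^2\ge t_*
\]
such that every $\cX^{t_j}$ has a $\delta$-net of size at most $2^S$. Let $(Q^j_D,q^j_D)$ be the family given by Theorem~\ref{thm:learn} for $t=t_j$.

In round $j$ the server collects a tuple $D_j$ of $2t_j$ samples from a distribution $P_j$. Here $P_1$ is as in Section~\ref{sec:warm}, and $P_{j+1}=P_jQ^j_{D_j}$. Each sample comes from a client chosen uniformly with public randomness, and each uses fresh coins.
\begin{enumerate}
\item In round $1$, a chosen client sends its rounded vector.
\item In round $j+1$, a chosen client privately passes its rounded vector through $Q^1_{D_1},\dots,Q^{j-1}_{D_{j-1}}$. This gives a point $Z\sim P_j$. The client then uses Lemma~\ref{lem:sim}, with reference $q^j_{D_j}$, to send a sample from $Q^j_{D_j}(\cdot|Z)$.
\item After round $r$, the server outputs the average of $D_r$.
\end{enumerate}

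\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
Fix the inputs. Given $D_1,\dots,D_{j-1}$, the distribution $P_j$ is determined and $D_j\sim P_j^{2t_j}$. Theorem~\ref{thm:learn} and Lemma~\ref{lem:sample} hold for every distribution, so they apply conditionally. Hence
\begin{align*}
\|\hat X-\bar X\|_{L_2}&\le\norm{\bar X-\mu(P_1)}+\sum_{j<r}\rms{\mu(P_{j+1})-\mu(P_j)}+\|\hat X-\mu(P_r)\|_{L_2}\\
&\le0.1\epsilon+0.2\epsilon+0.7\epsilon=\epsilon .
\end{align*}
Round $1$ costs $2t_1\lceil\log|\cX|\rceil$ bits. Round $j+1$ costs at most $2t_{j+1}\cdot C(4S/t_j+3)$ bits in expectation. Both are $\cO(S\,t_*^{1/r})$, so the total is $\cO(rS\,t_*^{1/r})$. For a large enough constant in the definition of $J$, this is at most $J^{1+1/r}$, and it is at most $J$ when $r=\lceil\log t_*\rceil$. The latter protocol also serves for all larger $r$.
\end{proof}

\section{Lower bounds}\label{sec:lower}
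\subsection{Any number of rounds}
Given the public randomness, the transcripts form a prefix-free set. So a protocol of cost $c$ reveals at most $c$ bits of information about the inputs. The next two lemmas are standard consequences. The first completes the proof of Theorem~\ref{thm:main}.

\begin{Lemma}
$\cC(n,\epsilon)\ge\frac34H(4\epsilon)-1$.
\end{Lemma}
\begin{proof}
A maximal subset of $K$ with distances greater than $4\epsilon$ has at least $2^{H(4\epsilon)}$ points. Give all clients the same uniformly random point of this set. With probability at least $3/4$ the error is at most $2\epsilon$, and then the estimate identifies the point. Fano's inequality gives the bound.
\end{proof}

\begin{Lemma}\label{lem:ball}
For the Euclidean ball and $n<1/(4\epsilon^2)$, we have $\cC(n,\epsilon)\ge nd/2$.
\end{Lemma}
\begin{proof}
Draw the $X_i$ independently and uniformly from $\{\pm1/\sqrt d\}^d$, and suppose that the cost is at most $nd/2$. Given the transcript and the public randomness, the $nd$ signs have average entropy at least $1/2$. A sign of variance $v$ has entropy at most $\sqrt v$, so their average conditional variance is at least $1/4$. The $X_i$ remain independent under this conditioning. Hence the MSE is at least $1/(4n)>\epsilon^2$.
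\end{proof}

\subsection{A bounded number of rounds}
We prove Theorem~\ref{thm:rounds} by round elimination~\cite{MNSW}; see~\cite{AK} for a multiparty version of that method. In our instance, the part of an input that matters depends on a hidden cell shared by the clients. A few inputs determine the cell, which keeps the entropy small. A single input is compatible with many cells, which forces the protocol to spend a round.

Fix $r$, let $B$ be a sufficiently large integer, and put $s=B^{3r}$ and $a_j=B^j$. Let $\cX_0=\{\pm1\}$ and $\cX_j=\{0,1\}^{5a_j}$ for $1\le j\le r$. Given permutations $\sigma_1,\dots,\sigma_s$ of $\cX_j$, let $\gamma_k(x)$ be the first $3a_j$ bits of $\sigma_k(x)$, and let the next $\log|\cX_{j-1}|$ bits encode a point $y_k(x)\in\cX_{j-1}$. A \emph{cell} is a pair $\ell=(k,\gamma)$. It contains the points $x$ with $\gamma_k(x)=\gamma$, and it gives them the \emph{labels} $y_\ell(x)=y_k(x)$. All labels are equally frequent in every cell. Appendix~\ref{app} shows that random permutations have the following properties.

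\begin{Lemma}\label{lem:cells}
For each $1\le j\le r$, the permutations can be chosen so that:
\begin{enumerate}
\item[(i)] Two distinct cells share at most $6$ points.
\item[(ii)] Let $M$ be any function on $\cX_j$ with at most $2^{a_j/4+1}$ values. Let $\ell$ be a uniform cell, $x$ a uniform point of $\ell$, and $y'$ an independent uniform point of $\cX_{j-1}$. Then $(\ell,M(x),y_\ell(x))$ and $(\ell,M(x),y')$ are within $4B^{-r}$ in total variation.
\end{enumerate}
\end{Lemma}

An \emph{instance of depth $0$} is one client holding a uniform sign. An \emph{instance of depth $j$} has $B^j$ clients, indexed by $[B]^j$. To generate it, draw a uniform cell $\ell$ of $\cX_j$ and $B$ independent instances of depth $j-1$, called \emph{groups}. Then replace each input $y$ by an independent uniform point of $\ell$ with label $y$. By induction, each input is marginally uniform on $\cX_j$. The \emph{secret} $\Theta$ is the tree of all cells drawn.

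At the end of a protocol, a referee sees $\Theta$, the transcript and the public randomness, and guesses the original sign of every client. Let $v_j(c)$ be the supremum, over $j$-round protocols and referees for depth $j$, of
\[
\EE\big[(\text{fraction of correct guesses})\cdot\mathbf 1\{\text{at most $c$ bits are sent}\}\big].
\]
Clearly $v_0(c)\le1/2$.

\begin{Lemma}\label{lem:elim}
If $c'=10rc/B\le a_j/4$, then $v_j(c)\le v_{j-1}(c')+\frac1{10r}+\frac4B$.
\end{Lemma}
\begin{proof}
By fixing coins, it suffices to consider a deterministic protocol and referee. Let $v$ be their value and let $g$ be a uniform group. When at most $c$ bits are sent, at most a $1/(10r)$ fraction of the groups send more than $c'$ bits. So
\begin{equation}\label{eq:group}
\EE\big[(\text{fraction correct in }g)\cdot\mathbf 1\{g\text{ sends at most $c'$ bits}\}\big]\ge v-\tfrac1{10r}.
\end{equation}
For a client $i$ in $g$, let $M_i(x)$ be its first message on input $x$, replaced by $\bot$ if that message is longer than $a_j/4$.

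Given an instance of depth $j-1$ with inputs $y_i$, we use it as group $g$. Public coins choose $g$, the cell $\ell$, and the other groups with their inputs. They also choose each $M_i$ independently, from its law for a uniform point of $\ell$. If some $M_i$ equals $\bot$, we stop; such runs contribute nothing to~\eqref{eq:group}. Otherwise client $i$ privately draws a uniform point of $\ell$ with label $y_i$ and first message $M_i$. If there is none, it takes any point with first message $M_i$. The clients then run rounds $2,\dots,j$. Everyone can compute the messages of the other groups, and the referee can reconstruct the full secret.

This experiment differs from the true one only in that $M_i$ is drawn given $\ell$ instead of given $(\ell,y_i)$. Each $y_i$ is uniform and independent of $\ell$. By Lemma~\ref{lem:cells}(ii), the two experiments are within $B^{j-1}\cdot4B^{-r}\le4/B$ in total variation. The claim now follows from~\eqref{eq:group}.
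\end{proof}

We next express the game as a mean estimation problem. Let $\cZ_j=[B]^j\times\cX_j$ be the set of pairs of a client and an input. Let $\cF_0$ consist of the two functions $x\mapsto\pm x$. Let $\cF_j$ consist of all functions on $\cZ_j$ of the form
\[
f\big((g,p),x\big)=\mathbf 1_{x\in\ell}\cdot f_g\big(p,y_\ell(x)\big),\qquad g\in[B],\ p\in[B]^{j-1},
\]
where $\ell$ is a cell and $f_1,\dots,f_B\in\cF_{j-1}$. A member $f_{\Theta,\xi}$ of $\cF_r$ is specified by a tree of cells $\Theta$ and one sign $\xi_p$ per client. When $\Theta$ is the secret, its value at client $p$ and that client's input is $\xi_p$ times the client's original sign.

\begin{Lemma}\label{lem:entropy}
Let $h_j(\delta)$ be the number of bits needed to describe a distribution $\nu$ on $\cZ_j$ so that every $\int f\,d\nu$ with $f\in\cF_j$ can be recovered to within $\delta$. Then $h_r(\delta)\le(2/\delta)^{\cO_r(1)}B^r$ for $\delta\le1$.
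\end{Lemma}
\begin{proof}
Call $x\in\cX_j$ heavy if its marginal probability is at least $\delta^2/30$. Write $\nu=\nu'+\nu''$, where $\nu'$ is the part on heavy points. Listing the heavy points and describing $\nu'$ to within $\delta$ in $\ell_1$ takes $\cO(\delta^{-3}B^j)$ bits.

By Lemma~\ref{lem:cells}(i), two cells overlap in $\nu''$-mass at most $\delta^2/5$. Let $u=\lceil2/\delta\rceil\le3/\delta$. If $u$ cells each had $\nu''$-mass at least $\delta$, their union would have mass at least $u\delta-u^2\delta^2/10>1$. So there are fewer than $u$ such cells. For each of them, record its name and the masses of its $B$ groups to within $\delta$ in $\ell_1$. For each group, also record the induced distribution on $\cZ_{j-1}$, using $h_{j-1}(\delta)$ bits.

These data determine $\int f\,d\nu''$ to within $2\delta$ if the cell of $f$ was recorded. Otherwise $|\int f\,d\nu''|\le\delta$. Hence
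\[
h_j(3\delta)\le\cO(\delta^{-3}B^j)+(3B/\delta)\,h_{j-1}(\delta).
\]
Since $h_0(\delta)=\cO(\log(2/\delta))$, the lemma follows by induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rounds}]
Let $h=B^r$. We first write $f(z)=\langle u_z,w_f\rangle$, with one coordinate for each client $p$ and chain of cells $(\ell_r,\dots,\ell_1)$. For $z=(p,x)$, each of the $s^r$ choices of one permutation per level leads from $x$ through a chain of cells to a sign. The vector $u_z$ holds that sign in the corresponding coordinate. For $f=f_{\Theta,\xi}$ and each $p$, the vector $w_f$ holds $\xi_p$ at the chain that $\Theta$ assigns to $p$. All other entries are zero. Thus $\norm{u_z}_2^2=s^r$ and $\norm{w_f}_2^2=B^r$.

There are $2^{\cO_r(B^r)}$ of these vectors. By the Johnson--Lindenstrauss lemma~\cite{JL}, any $N$ unit vectors can be mapped into dimension $\cO(\alpha^{-2}\log N)$ with all inner products changed by at most $\alpha$. After such a map and a slight rescaling, we may assume that the vectors lie in dimension $d=B^{\cO_r(1)}$, that $|\langle u_z,w_f\rangle|\le1$, and that $|\langle u_z,w_f\rangle-f(z)|\le1/B$. By projecting, we may also assume that the $w_f$ span the space. Define
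\[
\norm{x}=\max_{f\in\cF_r}|\langle x,w_f\rangle|,\qquad K=\mathrm{conv}\{u_z:z\in\cZ_r\}.
\]
For $\delta\ge1/B$, two distributions with the same description in Lemma~\ref{lem:entropy} have means within $4\delta$ of each other. So $H(4\delta)\le h_r(\delta)$. For $\delta\le4/B$, the bound $H(\delta)\le d\log(3/\delta)$ is already $(2/\delta)^{\cO_r(1)}$. This proves the entropy claim.

Let $c_r=B^{r+1}/(4(10r)^r)$ and $c_{j-1}=10rc_j/B$. Then $c_{j-1}\le a_j/4$ for every $1\le j\le r$, so Lemma~\ref{lem:elim} gives $v_r(c_r)\le0.6+4r/B$.

Suppose that an $r$-round protocol has error at most $1/4$ and cost at most $c_r/10$. Run it with client $p$ holding $u_{(p,x_p)}$, where $x_p$ is its input in an instance of depth $r$. Let the referee output the $\xi$ that maximizes $\langle\hat X,w_{f_{\Theta,\xi}}\rangle$. This inner product is within $\|\hat X-\bar X\|+1/B$ of the average of $\xi_p$ times the true sign. So the fraction of correct guesses is at least $1-\|\hat X-\bar X\|-1/B$. More than $c_r$ bits are sent with probability at most $1/10$. Hence $v_r(c_r)\ge0.65-1/B$, which is a contradiction for large $B$.
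\end{proof}

\section{Practical considerations and applications}\label{sec:apps}
Our protocol is information-theoretic. Its quantizers come from the minimax theorem, and we make no claim about their running time. It also relies on a broadcast downlink.

Two gaps remain in Theorem~\ref{thm:main}. The factor $1/\epsilon^2$ is necessary in the worst case, but we do not determine the exact dependence on $\epsilon$ and $n$ for each individual $K$. Also, the upper and lower bounds measure entropy at scales that differ by a power of $\lambda$. This costs only another power of $\lambda$ whenever halving $\delta$ multiplies $1+H(\delta)$ by at most a constant. We close with two applications.

\textbf{Gradient aggregation in any norm.} Taking $K$ to be the whole unit ball gives a cost of $\lambda^Cd/\epsilon^2$. So the Euclidean rate of~\cite{SYKM} is the worst possible, up to logarithms. If the updates are known to lie in a smaller convex set, the entropy of that set replaces $d$.

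\textbf{Distributed computation of summaries.} Coresets and sparsifiers are short summaries of a dataset from which a family of averages can be read. They are usually constructed with all the data in one place. By Theorem~\ref{thm:main}, their existence alone gives a distributed protocol.

\begin{Corollary}
Let $\cF$ be a family of $[-1,1]$-valued functions that spans a space of dimension $d$. Suppose that every dataset has a summary of $b(\delta)\ge1$ bits from which the average of each $f\in\cF$ can be recovered to within $\delta$. Then $n$ clients with one record each can compute all these averages, with expected maximum error at most $\epsilon$, using $\lambda^C\,b(\epsilon/\lambda^C)/\epsilon^2$ bits in expectation.
\end{Corollary}
\begin{proof}
View a record as the evaluation functional on the span of $\cF$. Give these functionals the norm $\norm{x}=\sup_{f\in\cF}|x(f)|$, and let $K$ be their closed convex hull. Means of datasets are dense in $K$, and two means with the same summary are within $2\delta$. So $H(2\delta)\le b(\delta)$, and Theorem~\ref{thm:main} applies.
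\end{proof}

\appendix
\section{Proof of Lemma~\ref{lem:cells}}\label{app}
Write $a=a_j$ and $\eta=B^{-r}$, so that $B\le a\le\eta^2s$. Choose the permutations independently and uniformly. We show that each property fails with probability tending to zero as $B\to\infty$.

\emph{Property (i).} Cells of the same permutation are disjoint. Seven given points lie in one cell of $\sigma_k$ with probability at most $2^{-18a}$. A union bound over the seven points and over pairs of permutations bounds the failure probability by $s^22^{35a}2^{-36a}$.

\emph{Property (ii).} Let $u=\lceil2^{4.5a}\rceil$. Fix a set $A\subseteq\cX_j$ of size $u$ and sets $T_1,\dots,T_s\subseteq\{0,1\}^{3a}\times\cX_{j-1}$. Consider the fraction of pairs $(k,x)\in[s]\times A$ with $(\gamma_k(x),y_k(x))\in T_k$. Hoeffding's bound on the moment generating function also holds for sampling without replacement~\cite{Hoeffding63}, and the permutations are independent. So this fraction exceeds its mean by $\eta$ with probability at most $e^{-2\eta^2su}\le e^{-2au}$. For large $B$, there are at most $(e2^{a/2})^u\le e^{au}$ choices of $A$, and at most $2^{s2^{4a}}\le e^u$ choices of the $T_k$.

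Hence, with probability tending to one, the following holds for every $A$ of size $u$. If $k$ is uniform and $x$ is uniform on $A$, then $(k,\gamma_k(x),y_k(x))$ is within $\eta$ of uniform in total variation. By averaging over subsets, the same holds for all larger sets $A$.

Apply this to the level sets of $M$. Those with fewer than $u$ points have total probability at most $2^{a/4+1}2^{-a/2}\le\eta$. So $(\ell,M(x),y_\ell(x))$ is within $2\eta$ of the product of its three marginals. Replacing the last entry by $y'$ does not increase this distance and leaves the product unchanged. The triangle inequality gives the bound $4\eta$. \qed

\end{document}
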